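# Quasi-symmetrization and randomized confidence regions: dimension-free bounds of Bartlett order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider confidence regions for a parameter defined by $q$ moment constraints, based on $n$ i.i.d. observations. The Bartlett correction gives empirical likelihood a coverage error of order $n^{-2}$, but its justification requires a fixed $q$, many moments and Cramér's condition. We construct a randomized region which reaches this order, with a non-asymptotic bound that does not involve $q$. The only assumption is that the one-dimensional projections have bounded kurtosis. With $s$ bounded standardized moments ($s\ge4$ an integer) the error is $\mathcal O(n^{2-s})$, and for log-concave laws it is exponentially small in $n^{1/7}$, again for every $q$. These rates hold for fixed tuning parameters. At the cost of an arbitrarily slowly growing factor in the polynomial rates, the region asymptotically has the power of the Gaussian $\chi^2$ test with known covariance, whenever $q=o(n)$. The proof uses random weights that are close to one in mean square but remove the odd moments of the data.

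## 1 Introduction

Empirical likelihood turns a moment constraint $Ef(X,\theta)=0$, with $f$ valued in $\mathbb R^q$, into a confidence region for $\theta$ (Owen, 2001). Its Kullback discrepancy may be replaced by other convex discrepancies, all equivalent at first order to the square of a self-normalized sum. A classical argument for the Kullback choice is the Bartlett correction, which lowers the coverage error to $\mathcal O(n^{-2})$ (DiCiccio, Hall & Romano, 1991). This rests on Edgeworth expansions in fixed dimension. Liu & Chen (2010), for instance, assume eighteen moments and Cramér's condition.

Bertail, Gautherat & Harari-Kermadec (2005) looked for a region that keeps this accuracy and whose level is also controlled for finite $n$, whatever $q$. They mixed the Kullback and $\chi^2$ discrepancies with a weight $\varepsilon$. They obtained Bartlett-correctability up to $\mathcal O(n^{-3/2})$ when $\varepsilon$ vanishes quickly, and exponential bounds under four moments when $\varepsilon$ is fixed. The two properties therefore concern different regions. Moreover, the exponential bounds are conservative and depend on $q$.

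Later work has treated the two aims separately. In growing dimension, Wilks-type limits were obtained for $q=o(n^{1/3})$ by Hjort, McKeague & Van Keilegom (2009) and for $q=o(n^{1/2})$ by Chen, Peng & Qin (2009), under additional conditions. A recent preprint [1] improves this growth, with $n^{2/3}$ as the target. For a scalar mean, Hall & Jing (1995) give uniform coverage bounds, and Derumigny, Girard & Guyonvarch (2025) build valid and asymptotically exact intervals under a kurtosis bound. For Hotelling's statistic, Liu, Shao, Shi & Xu (2026) obtain the rate $n^{-1/2}$ under three moments, with a constant depending on $q$.

For quadratic forms with known covariance, Bentkus & Götze (1997) reach $n^{-1}$ with constants depending on the spectrum. The dimension-free bounds of Huang *et al.* (2023) are slower than $n^{-1/2}$. Kim & Ramdas (2024) obtain a dimension-free error of order $n^{-1/2}$ by sample splitting, at the price of a factor $\sqrt2$ in the signal-to-noise ratio. We know of no dimension-free bound of smaller order than $n^{-1/2}$, without symmetry, for a test with nearly full power.

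Our purpose is to show that the Bartlett order is attainable in every dimension under four moments. Let $\kappa_4$ be the largest kurtosis of a one-dimensional projection of $f(X,\theta)$. We construct randomized regions $\mathscr C_n(\alpha)$ such that, **for all $n\ge2$ and all $q$**,

$$\sup_{\alpha}\big|\Pr(\theta\in\mathscr C_n(\alpha))-(1-\alpha)\big|\le C\frac{\kappa_4^2}{n^2}+2n^2e^{-cn/\kappa_4}.$$

The constants depend only on three tuning parameters. These can be fixed so that, for large $n/\kappa_4$, the power is as close as desired to that of the corresponding Gaussian quadratic test with known covariance.

The construction has two steps. First, we calibrate a quadratic statistic by random sign changes. Because the statistic is even, the asymmetry of a single observation has no effect on the level, and the error is a sum over *pairs* of observations. Second, we multiply the data by independent weights, close to one, whose odd moments of order three or more vanish. The weighted data then imitate a symmetric law, while the signal is preserved. We call this *quasi-symmetrization*.

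Both ingredients have a history. Sign changes underlie the bounds of Efron (1969). Their first-order validity without symmetry was studied by Romano (1990), Dehling & Mikosch (1994) and, in high dimension, Wang & Xu (2019). Weights that suppress skewness appear in Klartag & Sodin (2012), Csörgő & Nasari (2015) and Nasari & Ould-Haye (2022). A coverage error quadratic in a measure of asymmetry also occurs in Kuchibhotla, Balakrishnan & Wasserman (2024). Our main technical step is a Lindeberg replacement, in the spirit of Rotar' (1979), performed on two observations at once. Self-normalization, handled by the method of Panchenko (2003) as in Bertail *et al.* (2005), lets us square the rate without doubling the number of moments.

Part 2 defines the region. Part 3 contains the coverage bounds and Part 4 the results on power. Part 5 discusses the optimality of the exponent and the limits of the method. The longer proofs are gathered in the appendix.

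## 2 Quasi-symmetrization

### 2.1 Notations: directional moments and multipliers

For a given $\theta$, put $Z_j=f(X_j,\theta)\in\mathbb R^q$. The $Z_j$ are i.i.d., with mean $\delta$ and covariance matrix $S^2$. The true parameter corresponds to $\delta=0$. No identification condition is needed. We write $|\cdot|$ for the Euclidean norm and define

$$\kappa_s=\sup_{\lambda:\ \lambda'S^2\lambda>0}\frac{E|\lambda'(Z_1-\delta)|^s}{(\lambda'S^2\lambda)^{s/2}},$$

with $\kappa_s=1$ if $S=0$. When $S$ is invertible, $\kappa_4$ is at most the multivariate kurtosis $E|S^{-1}(Z_1-\delta)|^4$, which is never less than $q^2$. In contrast, $\kappa_4$ is often bounded in $q$. For a linear image of independent variables with kurtosis at most $K$, we have $\kappa_4\le\max(3,K)$. For log-concave laws, Borell's lemma gives $\kappa_s\le(Ls)^s$ with an absolute constant $L$.

Let $w,w_1,\dots,w_n$ be i.i.d. real multipliers, independent of the data, and put $\mu_s=E|w|^s/(Ew^2)^{s/2}$. For an integer $s\ge3$, we use the following hypotheses.

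**H1** $\kappa_s$ and $\kappa_4$ are finite.

**H2** $0<Ew^2<\infty$, $\mu_s$ and $\mu_4$ are finite, and $Ew^r=0$ for every odd $r$ with $3\le r<s$.

### 2.2 Sign-change calibration of a quadratic discrepancy

Fix a positive semi-definite $q\times q$ matrix $A$, an integer $B\ge1$ and $\tau\in\,]0,1]$. The matrix $A$ may be computed from separate observations, in which case we condition on it. Put

$$Y_j=w_jZ_j,\qquad h_{jl}=Y_j'AY_l,\qquad \sigma_n^2=\sum_{j<l}h_{jl}^2 .$$

Let $\epsilon_j^k$, $1\le j\le n$, $1\le k\le B$, be Rademacher variables, and set $\epsilon^0_j=1$. Let $\xi_0,\dots,\xi_B$ be standard Gaussian and let $V$ be uniform on $[0,1]$. All these variables are independent, and independent of the $Y_j$. Define

$$T_k=\sum_{j<l}\epsilon_j^k\epsilon_l^k\,h_{jl}+\tau\sigma_n\xi_k,\qquad 
\hat p_n=\frac{V+\#\{1\le k\le B:\ T_k\ge T_0\}}{B+1},\tag{1}$$

with the convention $\hat p_n=V$ when $\sigma_n=0$. The confidence region is

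$$\mathscr C_n(\alpha)=\{\theta:\ \hat p_n(\theta)>\alpha\},$$

where the same auxiliary variables serve for every $\theta$.

Adding the diagonal terms to the $T_k$ would not change their ranks. Thus (1) calibrates the quadratic form $n\bar Y_n'A\bar Y_n$. For $w=1$ and $A$ the inverse of $S_n^2=n^{-1}\sum Z_jZ_j'$, this form is the squared self-normalized sum given by the $\chi^2$ discrepancy.

### 2.3 Two examples of multipliers

Both examples depend on a number $d\ge2$.

#### 2.3.1 Two-point multipliers

Let $w=-d$ with probability $1/(1+d^3)$, and $w=1$ otherwise. Then $Ew^3=0$, so **H2** holds for $s\le5$. Moreover $\mu_4\le Ew^4\le2d$, and $E(w-1)^2\to0$ as $d\to\infty$.

#### 2.3.2 Multipliers of infinite order

All the odd moments beyond the first can be removed together, as in Stieltjes' examples for the indeterminate moment problem. For $j\ge1$, let

$$\ell_j=\prod_{i\ge1,\ i\ne j}\frac{i^4-d^{-2}}{i^4-j^4}.$$

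Give mass $1$ to the point $1$ and mass $|\ell_j|/(dj^2)^3$ to the point $(-1)^jdj^2$, and normalize.

**Lemma 1** *This law satisfies **H2** for every $s$. Moreover $E(w-1)^2\le16/d$, $\mu_4\le25d$ and $\mu_s\le(Cds^2)^s$ for an absolute constant $C$.*

**Proof.** Put $y_j=d^2j^4$, and let $\ell_{j,J}$ be the product defining $\ell_j$ restricted to $i\le J$. Lagrange interpolation at $y_1,\dots,y_J$, evaluated at $1$, gives $\sum_{j\le J}\ell_{j,J}\,y_j^r=1$ for $0\le r<J$. For $j\le J$,

$$|\ell_{j,J}|\le\prod_{i\le J,\,i\ne j}\frac{i^2}{|i^2-j^2|}\ \prod_{i<j}\frac{i^2}{i^2+j^2}\le\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\,2^{1-j}\le2^{2-j}.$$

By dominated convergence, $\sum_j\ell_jy_j^r=1$ for every integer $r\ge0$. The sign of $\ell_j$ is $(-1)^{j-1}$. Hence, for odd $r\ge3$, $Ew^r$ is proportional to $1-\sum_j\ell_jy_j^{(r-3)/2}=0$.

Since $|w|\ge1$, we have $\mu_s\le E|w|^s\le1+4d^{s-3}\sum_jj^{2s-6}2^{-j}$, which gives the moment bounds. Finally, $E(w-1)^2\le\sum_j(2dj^2)^2\,2^{2-j}(dj^2)^{-3}\le16/d$. ◊

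## 3 Dimension-free bounds for the coverage error

Let $D_n$ be the total variation distance between the law of $\hat p_n$ and the uniform law on $[0,1]$. At the true parameter, $D_n$ bounds $|\Pr(\theta\in\mathscr C_n(\alpha))-(1-\alpha)|$ for all $\alpha$ simultaneously. Our main result is the following.

**Theorem 1** *Let $n\ge2$ and $q\ge1$ be arbitrary, and let $A$ be any positive semi-definite matrix.*

*a) If $Z_1$ is symmetric about $0$, then $D_n=0$, with no moment assumption.*

*b) If $EZ_1=0$ and **H1**, **H2** hold for an integer $s\ge3$, then*

$$D_n\le\Big(\frac{3072\,s\,(B+1)}{\tau^2}\Big)^{s}\ \frac{(\mu_s\kappa_s)^2}{n^{s-2}}+2n^2\exp\Big(-\frac n{32\,\mu_4\kappa_4}\Big).\tag{2}$$

The proof is given in Appendix A.3. The bound involves neither $q$ nor the spectra of $A$ and $S^2$. The data may be lattice, and $q$ may exceed $n$. The procedure does not use the value of $\kappa_s$.

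**Corollary 1** *Let $EZ_1=0$. The following bounds hold for all $n\ge2$, $q$ and $A$, with absolute constants $C,c>0$.*

*a) (Bartlett order.) For either multiplier of Section 2.3, if $\kappa_4<\infty$,*

$$D_n\le C\,\frac{d^2B^4}{\tau^8}\,\frac{\kappa_4^2}{n^2}+2n^2e^{-cn/(d\kappa_4)}.$$

*b) (Exponential bound.) For the multiplier of Lemma 1, if $\kappa_s\le(Ls)^s$ for all $s\ge3$ and some $L\ge1$,*

$$D_n\le Cn^2\exp\big(-c\,(n/\Theta)^{1/7}\big),\qquad \Theta=L^4d^2B/\tau^2.$$

*In particular, b) applies to all centered log-concave laws, with an absolute $L$.*

**Proof.** For a), take $s=4$ in (2). For b), Lemma 1 bounds the first term of (2) by $n^2(C_1\Theta s^7/n)^s$, with $C_1\ge1$ absolute. Take $s=\lfloor(n/(eC_1\Theta))^{1/7}\rfloor$. If $s<3$, the claim is trivial for large $C$. Otherwise the first term is at most $n^2e^{-s}$, and the second is at most $2n^2e^{-cn/\Theta}$ with $n\ge\Theta$. ◊

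**Remark 1** *Hypothesis **H2** holds with $s=3$ and $w=1$. Under bounded $\kappa_4$, the smoothed sign-change test without multipliers therefore already has a dimension-free error $\mathcal O(n^{-1})$.*

**Remark 2** *Suppose that upper bounds for $\kappa_s$ and $\kappa_4$ are known, and let $\bar D_n$ be the resulting value of (2). Then $\mathscr C_n(\alpha-\bar D_n)$ has coverage between $1-\alpha$ and $1-\alpha+2\bar D_n$, for every $n$ and $q$. Some restriction on the law is unavoidable, by Bahadur & Savage (1956).*

## 4 Power of the quasi-symmetrized test

A $p$-value drawn independently of the data would also satisfy Theorem 1. We must therefore show that $\mathscr C_n(\alpha)$ excludes false values of $\theta$ as often as the usual quadratic tests do. Throughout this part, $\alpha\in\,]0,1[$ is fixed.

### 4.1 A given weighting matrix

Let $G\sim\mathcal N(0,S^2)$ and

$$Q_\delta=(G+\sqrt n\,\delta)'A(G+\sqrt n\,\delta)-\operatorname{tr}(AS^2).$$

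Let $F_A$ be the distribution function of $Q_0$, and put $\pi_A=\Pr\big(Q_\delta>F_A^{-1}(1-\alpha)\big)$. This is the power of the exact test based on $n\bar Z_n'A\bar Z_n$ when the data are Gaussian and $S^2$ is known. Define also

$$U_n=\frac1n\sum_{j\ne l}Z_j'AZ_l,\qquad p_n^*=1-F_A(U_n).$$

For $A=I$, $U_n$ is the one-sample form of the statistic of Bai & Saranadasa (1996) and Chen & Qin (2010).

**Theorem 2** *Let $q$, $A$, the law of $Z_1$ (including $\delta$) and the tuning parameters depend arbitrarily on $n$, with $SAS\ne0$. Assume that $\kappa_4/n\to0$ and*

$$E(w-1)^2\to0,\qquad B\to\infty,\qquad\tau\to0.\tag{3}$$

*Then $\hat p_n-p_n^*\to0$ in probability, and $\Pr(\hat p_n\le\alpha)-\pi_A\to0$.*

There is no condition on $q$, and none on the speed in (3). The first conclusion shows that the auxiliary randomization is asymptotically negligible.

Since the theorem holds along all sequences, it also applies to fixed tuning parameters. For the multipliers of Section 2.3 and each $\eta>0$, there is $M=M(\eta,\alpha)$ such that the power is within $\eta$ of $\pi_A$ as soon as $d$, $B$, $1/\tau$ and $n/\kappa_4$ exceed $M$.

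### 4.2 An estimated weighting matrix

To obtain a test invariant under linear changes of the constraints, set aside $2m$ observations and compute

$$\hat\Sigma=\frac1{2m}\sum_{i=1}^m(Z_{2i}-Z_{2i-1})(Z_{2i}-Z_{2i-1})'.$$

Take $A=\hat\Sigma^{-1}$, or $A=0$ if $\hat\Sigma$ is singular, and apply (1) to the other observations. Theorem 1 then holds with $n-2m$ in place of $n$, however inaccurate $\hat\Sigma$ may be.

**Theorem 3** *In the setting of Theorem 2, let $S$ be invertible and let $A$ be estimated as above. Assume (3), $m/n\to0$ and $\kappa_4q/m\to0$. Then*

$$\Pr(\hat p_n\le\alpha)-\Pr\big(|N+\sqrt n\,S^{-1}\delta|^2>\chi^2_q(1-\alpha)\big)\to0,\tag{4}$$

*where $N\sim\mathcal N(0,I_q)$ and $\chi_q^2(1-\alpha)$ is the $\chi^2_q$ quantile.*

Theorems 2 and 3 are proved in Appendix A.4. Accuracy and power can now be stated for one and the same region.

**Corollary 2** *Fix an integer $s\ge4$ and $K<\infty$. Let $q=o(n)$, and let $\omega_n\to\infty$ arbitrarily slowly. The tuning parameters can be chosen so that, uniformly over laws with $\kappa_s\le K$ and invertible covariance, (4) holds for all $\delta$, and $D_n=\mathcal O(\omega_n\,n^{2-s})$ when $\delta=0$.*

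**Proof.** We have $\kappa_4\le K$. Take $m=\lceil\sqrt{nq}\,\rceil$ and the multiplier of Lemma 1. Let $d$, $B$ and $1/\tau$ tend to infinity so slowly that $d\le\log n$ and $\mu_s^2(B/\tau^2)^s\le\omega_n$ for large $n$. Apply Theorems 1 and 3. ◊

**Remark 3** *For a fixed centered law with $\kappa_4<\infty$, $\hat p_n$ agrees to first order with the $\chi^2$ $p$-value of the self-normalized sum, hence with that of empirical likelihood. When $q/n$ tends to a limit in $]0,1[$, no linearly invariant test achieves (4) for all $\delta$. Indeed, Hotelling's test is the best such test for Gaussian data, and it loses power in this regime (Bai & Saranadasa, 1996).*

## 5 Discussion

### 5.1 Optimality of the exponent

For tests with nearly full power, no bound valid in all dimensions can have a better exponent than (2). It suffices to look at $q=1$. Let $\pi(h)$ be the power of the two-sided level-$\alpha$ Gaussian test under $\mathcal N(h,1)$.

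**Proposition 1** *Let $q=1$, $s\ge4$ and $K>E|\mathcal N(0,1)|^s$. There are $\eta,c>0$ such that the following holds for all large $n$. If a possibly randomized test has power within $\eta$ of $\pi(h)$ under $\mathcal N(h/\sqrt n,1)$ for every $h$, then its rejection probability differs from $\alpha$ by at least $c\,n^{2-s}$ under some centered law with $\kappa_s\le K$.*

The proof is in Appendix A.5. We do not claim that (2) is sharp along sequences with $q\to\infty$.

### 5.2 Limits of the method

The constants in (2) are explicit, but far too large to certify a level at ordinary sample sizes. The content of the theorem is the order in $n$ and the absence of $q$.

The regions are randomized and need not be convex. We have measured their size by the probability of covering a false value, and not by their volume. They concern the whole parameter, so profiling of nuisance parameters is not covered. We do not know whether the factor $\omega_n$ can be removed from Corollary 2.

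## A Proofs of the main results

### A.1 A Taylor inequality in two variables

Let $g:\mathbb R^{B+1}\to[0,1]$ be measurable, let $\xi$ be a standard Gaussian vector, and put $\psi(x)=Eg(x+\xi)$. The derivative $\psi^{(r)}(x)[v_1,\dots,v_r]$ is the expectation of $g(x+\xi)$ times a Hermite polynomial in $\xi$. The second moment of this polynomial is the permanent of $(v_i'v_j)$. Therefore

$$|\psi^{(r)}(x)[v_1,\dots,v_r]|\le\sqrt{r!}\ |v_1|\cdots|v_r|.\tag{5}$$

For a smooth function $\phi$ of one variable, write $\mathcal R\phi=\phi(1)-\sum_{i<s}\phi^{(i)}(0)/i!$. A subscript indicates the variable on which $\mathcal R$ acts.

**Lemma 2** *For $x,a,b,c\in\mathbb R^{B+1}$, let $F(t,u)=\psi(x+ta+ub+tuc)$. For every integer $s\ge2$,*

$$|\mathcal R_t\mathcal R_uF|\le8^s\,(|a||b|+|c|)^s.$$

**Proof.** Put $z=|a||b|+|c|$ and $M=2^ss!$. Since $M\ge\sqrt{(2s)!}$, it bounds the derivatives of $\psi$ up to order $2s$.

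Suppose first that $|a|,|b|,|c|\le1$. The integral form of the remainder gives $|\mathcal R_t\mathcal R_uF|\le\sup_{[0,1]^2}|\partial_t^s\partial_u^sF|/(s!)^2$. By Leibniz' rule,

$$\partial_t^s\partial_u^sF=\sum_{r=0}^s\binom sr\frac{s!}{(s-r)!}\,\psi^{(2s-r)}\big[c^r,(a+uc)^{s-r},(b+tc)^{s-r}\big],$$

where exponents denote repeated arguments. As $|a+uc||b+tc|\le|a||b|+3|c|$, we get $|\mathcal R_t\mathcal R_uF|\le M(4z)^s/s!=(8z)^s$.

Suppose now that one of the three norms exceeds $1$. By symmetry, assume $|a|\ge|b|$, and put $\bar a=\max(1,|a|)$. Either $|a|\ge1$ or $|b|<1<|c|$. In both cases $\bar a|b|+|c|\le2z$. We write

$$\mathcal R_t\mathcal R_uF=\mathcal R_uF(1,\cdot)-\sum_{i<s}\frac1{i!}\,\mathcal R_u\partial_t^iF(0,\cdot).$$

The first term is at most $M|b+c|^s/s!$ in absolute value. For the others,

$$\partial_t^iF(0,u)=\sum_{r\le i}\binom ir u^r\phi_{ir}(u),\qquad\phi_{ir}(u)=\psi^{(i)}(x+ub)[c^r,a^{i-r}].$$

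Now $\mathcal R_u(u^r\phi_{ir})$ is the Taylor remainder of order $s-r$ of $\phi_{ir}$. It is bounded by $M|c|^r|a|^{i-r}|b|^{s-r}/(s-r)!$. Using $|a|^{i-r}\le\bar a^{\,s-r}$ and $\sum_{i\ge r}1/(i-r)!=e$, we obtain

$$|\mathcal R_t\mathcal R_uF|\le(1+e)\frac M{s!}(\bar a|b|+|c|)^s\le(1+e)(4z)^s\le(8z)^s.\qquad◊$$

In the application, $a$ is linear in one observation, $b$ is linear in another, and $c$ is bilinear. The bound then has degree exactly $s$ in each observation, so no truncation is needed.

### A.2 Moment and tail bounds for self-normalized sums

**Lemma 3** *i) Let $Y$ be centered with $E|\lambda'Y|^s\le K(E(\lambda'Y)^2)^{s/2}$ for all $\lambda$, where $s\ge2$. Then $E|LY|^s\le K(E|LY|^2)^{s/2}$ for every matrix $L$.*

*ii) Let $\zeta_1,\dots,\zeta_k\ge0$ be independent, with common mean $v$ and $E\zeta_i^2\le Kv^2$. Then $\Pr(\sum\zeta_i<kv/2)\le e^{-k/(8K)}$.*

*iii) Let $W_i$ be finitely many independent, centered, square-integrable vectors, and assume $\Delta=\sum(|W_i|^2+E|W_i|^2)>0$. Let the $\eta_i$ be all equal to $1$, or i.i.d. Rademacher, or i.i.d. standard Gaussian, independent of the $W_i$. Then, for every integer $s\ge1$,*

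$$E\Big(\frac{|\sum\eta_iW_i|^2}{\Delta}\Big)^s\le s^s.$$

**Proof.** For i), apply Minkowski's inequality in $L^{s/2}$ to the sum of the squared coordinates of $LY$.

For ii), we may assume $v>0$. Use $Ee^{-t\zeta_i}\le\exp(-tv+t^2Kv^2/2)$ with $t=1/(2Kv)$, and Markov's inequality.

For iii) with random $\eta_i$, condition on the $W_i$. The projections of $\sum\eta_iW_i$ have standardized moment of order $2s$ at most $(2s-1)!!\le s^s$. By i),

$$E_\eta\Big|\sum\eta_iW_i\Big|^{2s}\le s^s\Big(\sum|W_i|^2\Big)^s.\tag{6}$$

For $\eta_i=1$, we symmetrize as in Panchenko (2003). Let $(\tilde W_i)$ be an independent copy, and let $\tilde E$ integrate over it. We have $\tilde E\sum(W_i-\tilde W_i)=\sum W_i$ and $\tilde E\sum|W_i-\tilde W_i|^2=\Delta$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$\frac{|\sum W_i|^2}\Delta\le\tilde E\,\frac{|\sum(W_i-\tilde W_i)|^2}{\sum|W_i-\tilde W_i|^2}.$$

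Raise this to the power $s$ and use Jensen's inequality. The differences are symmetric, so we may insert random signs and apply (6). ◊

### A.3 Proof of Theorem 1

Fix a Borel set $\mathcal A\subset[0,1]$ of Lebesgue measure $|\mathcal A|$. Let

$$\Phi(y_1,\dots,y_n)=\Pr(\hat p_n\in\mathcal A\mid Y_1=y_1,\dots,Y_n=y_n).$$

**Step 1: reduction to pairs.** The function $\Phi$ has two properties.

First, $\Phi(-y)=\Phi(y)$.

Second, the average of $\Phi(e_1y_1,\dots,e_ny_n)$ over all $e\in\{\pm1\}^n$ is $|\mathcal A|$. Indeed, $\sigma_n$ does not depend on the signs, and the claim is clear if $\sigma_n=0$. Otherwise, for uniform $e$, the variables $T_0,\dots,T_B$ are i.i.d. with a continuous law, so that $\hat p_n$ is uniform. This proves a), since $Y_1$ is symmetric whenever $Z_1$ is.

Let $\mathsf E_j$ and $\mathsf O_j$ take the even and odd parts of a function with respect to $y_j$. Expand the identity operator $\prod_j(\mathsf E_j+\mathsf O_j)$, and group the terms with at least two odd factors according to the first two:

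$$\Phi=\prod_i\mathsf E_i\,\Phi+\sum_j\mathsf O_j\prod_{i\ne j}\mathsf E_i\,\Phi+\sum_{j<l}\mathsf O_j\mathsf O_l\prod_{i<l,\ i\ne j}\mathsf E_i\,\Phi.\tag{7}$$

The first term equals $|\mathcal A|$. Each term of the second sum is both odd and even under $y\mapsto-y$, and so vanishes.

It remains to bound $|E\,\mathsf O_j\mathsf O_l\Phi(Y)|$ for a given pair $j<l$, after arbitrary fixed signs have been applied to the $Y_i$ with $i\in I=\{1,\dots,n\}\setminus\{j,l\}$. We keep the notation $Y_i$ for these signed vectors.

By scale invariance, assume $Ew^2=1$. The $Y_i$ are then independent and centered, with covariance $S^2$ and directional moments $K_s=\mu_s\kappa_s$ and $K_4=\mu_4\kappa_4$. For odd $r<s$, we have $EY_j^{\otimes r}=Ew^r\,EZ_j^{\otimes r}=0$. This follows from $EZ_j=0$ when $r=1$, and from **H2** otherwise. Hence

$$EP(Y_j)=EP(-Y_j)\quad\text{for every polynomial $P$ of degree less than }s.\tag{8}$$

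Let $\sigma^2=\operatorname{tr}((AS^2)^2)=Eh_{jl}^2$. If $\sigma=0$, then $\hat p_n=V$ almost surely. If $n<6$, the bound (2) exceeds $1$. We therefore assume $\sigma>0$ and $n\ge6$.

**Step 2: a lower bound for the normalization.** For $i\in I$, put $W_i=SAY_i$, so that $E|W_i|^2=\sigma^2$. Define

$$\sigma_*^2=\sum_{i<i',\ i,i'\in I}h_{ii'}^2,\qquad v=\sum_{i\in I}|W_i|^2,\qquad\Delta=v+(n-2)\sigma^2,$$

and the event $\mathcal G=\{\sigma_*^2\ge n\Delta/48\}$. This event depends only on $(Y_i)_{i\in I}$.

Split $I$ into two sets $I_1,I_2$, each of size at least $n/4$, and write $v=v_1+v_2$ accordingly. Given $(Y_i)_{i\in I_1}$, the variables $\sum_{i\in I_1}h_{ii'}^2$, $i'\in I_2$, are independent with mean $v_1$. By Lemma 3 i), their second moments are at most $K_4v_1^2$. Lemma 3 ii) gives $\sigma_*^2\ge nv_1/8$ outside an event of probability at most $e^{-n/(32K_4)}$.

With the same bound on the probability of failure, we have $\sigma_*^2\ge nv_2/8$, and also $v\ge(n-2)\sigma^2/2$. Together, these three inequalities give $\sigma_*^2\ge nv/16\ge n\Delta/48$. Thus

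$$\Pr(\mathcal G^c)\le3e^{-n/(32K_4)}.\tag{9}$$

**Step 3: double replacement.** Let $\gamma^k_{ii'}=\gamma^k_{i'i}$ be independent standard Gaussian variables, indexed by $0\le k\le B$ and the pairs of $\{1,\dots,n\}$. Given the $Y_i$, the variable $\sigma_n\xi_k$ has the law of $\sum_{i<i'}\gamma_{ii'}^kh_{ii'}$. We may therefore take

$$T_k=\sum_{i<i'}\Gamma^k_{ii'}h_{ii'},\qquad\Gamma^k_{ii'}=\epsilon_i^k\epsilon_{i'}^k+\tau\gamma^k_{ii'}.$$

In this representation, $T_k$ is affine in each observation, noise included.

On $\mathcal G$ we have $\sigma_n\ge\sigma_*>0$ for all values of $Y_j,Y_l$. The probability that $\hat p_n\in\mathcal A$ given $T=(T_0,\dots,T_B)$ is then a function $g(T)\in[0,1]$, invariant under positive scaling.

Condition on $(Y_i)_{i\in I}$, on all the signs, and on the $\gamma$'s whose pair meets $\{j,l\}$. The remaining $\gamma$'s contribute to $T$ a standard Gaussian vector multiplied by $\tau\sigma_*$. Integrating them out turns $g(T)$ into

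$$\Psi(Y_j,Y_l)=\psi(x+a+b+c),$$

where $x$ does not depend on $(Y_j,Y_l)$, and

$$a_k=\frac{\sum_{i\in I}\Gamma^k_{ji}h_{ji}}{\tau\sigma_*},\qquad b_k=\frac{\sum_{i\in I}\Gamma^k_{li}h_{li}}{\tau\sigma_*},\qquad c_k=\frac{\Gamma^k_{jl}h_{jl}}{\tau\sigma_*}.$$

The function $F(t,u)=\Psi(tY_j,uY_l)$ is that of Lemma 2.

The difference $F(1,1)-\mathcal R_t\mathcal R_uF$ is a finite sum of terms. Each of them is a polynomial of degree less than $s$ in $Y_j$ for fixed $Y_l$, or in $Y_l$ for fixed $Y_j$. By (5), each is bounded by a multiple of $(1+|Y_j|)^{s-1}(1+|Y_l|)^{s-1}$, and so is integrable. By (8), each has mean zero after $\mathsf O_j\mathsf O_l$ is applied.

Let $E_0$ integrate over $(Y_j,Y_l)$ only. The norms of $a,b,c$ do not depend on the signs of $Y_j,Y_l$, and $a,b$ are independent under $E_0$. Lemma 2 therefore gives, on $\mathcal G$,

$$|E_0\,\mathsf O_j\mathsf O_l\Psi|\le\tfrac12\,16^s\big(E_0|a|^s\,E_0|b|^s+E_0|c|^s\big).\tag{10}$$

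**Step 4: moments.** Put $\rho=192\,s(B+1)/(\tau^2n)$ and

$$R_j=\frac1\Delta\sum_{k=0}^B\Big|\sum_{i\in I}\Gamma^k_{ji}W_i\Big|^2.$$

On $\mathcal G$, we have $E_0|a|^2=\Delta R_j/(\tau\sigma_*)^2\le48R_j/(\tau^2n)$. Apply Lemma 3 iii) separately to the sign part and to the Gaussian part of $\Gamma^k_{ji}$. The sign part is constant for $k=0$ and Rademacher for $k\ge1$. Minkowski's inequality then gives

$$(ER_j^s)^{1/s}\le(B+1)(1+\tau)^2s\le4s(B+1).$$

The same holds for $b$ and $R_l$. By Lemma 3 i) and the Cauchy–Schwarz inequality,

$$E\big[\mathbf 1_{\mathcal G}\,E_0|a|^sE_0|b|^s\big]\le K_s^2\Big(\frac{48}{\tau^2n}\Big)^sE\big[R_j^{s/2}R_l^{s/2}\big]\le K_s^2\rho^s.$$

For $c$, integrating first in $Y_j$ and then in $Y_l$ gives $E_0|h_{jl}|^s\le K_s\,E|SAY_l|^s\le K_s^2\sigma^s$. On $\mathcal G$, we have $\sigma^2/\sigma_*^2\le48/(n(n-2))\le72/n^2$. The $L^{s/2}$ norm of $\sum_k(\Gamma_{jl}^k)^2$ is at most $4s(B+1)$. Hence

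$$E\big[\mathbf 1_{\mathcal G}|c|^s\big]\le K_s^2\Big(\frac{288\,s(B+1)}{\tau^2n^2}\Big)^{s/2}\le K_s^2\rho^s.$$

On $\mathcal G^c$ we use $|\mathsf O_j\mathsf O_l\Phi|\le1$. By (9) and (10), each pair contributes at most $K_s^2(16\rho)^s+3e^{-n/(32K_4)}$ to the expectation of (7). There are fewer than $n^2/2$ pairs, and (2) follows. ◊

### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Rescale $A$ so that $\operatorname{tr}((AS^2)^2)=1$, and put $\Lambda=n\,\delta'A\delta$. Then $\delta'AS^2A\delta\le\Lambda/n$. The variable $Q_\delta$ has mean $\Lambda$ and variance between $2$ and $2+4\Lambda$. The kernel $H_{jl}=Z_j'AZ_l$ satisfies

$$EH_{12}=\frac\Lambda n,\qquad EH_{12}^2\le\Big(1+\frac\Lambda n\Big)^2,\qquad E\big(E[H_{12}\mid Z_1]\big)^2\le\frac\Lambda n+\frac{\Lambda^2}{n^2}.$$

For any symmetric kernel $J$ of i.i.d. arguments, with conditional mean $\bar J_1$ given the first one, and for $k\ge1$,

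$$\operatorname{Var}\Big(\frac2n\sum_{j<l}J_{jl}\Big)\le2EJ_{12}^2+4nE\bar J_1^2,\qquad E\Big(\frac2n\sum_{j<l}\epsilon^k_j\epsilon^k_lJ_{jl}\Big)^2\le2EJ_{12}^2.\tag{11}$$

Write $\tilde T_k=2T_k/n$ and $U^k=\frac2n\sum_{j<l}\epsilon_j^k\epsilon_l^kH_{jl}$, so that $U^0=U_n$. The noise in $\tilde T_k$ has second moment at most $2\tau^2(Ew^2)^2EH_{12}^2$. By passing to subsequences, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded.

*Case $\Lambda\to\infty$.* By (3) and (11), $\tilde T_0/\Lambda$ and $U_n/\Lambda$ tend to $1$ in probability, and $\tilde T_1/\Lambda$ tends to $0$. Since $\sigma_n=0$ implies $T_1=T_0$, we get

$$E\hat p_n\le(B+1)^{-1}+2\Pr(T_1\ge T_0)\to0.$$

Chebyshev's inequality gives $p_n^*\to0$ in probability and $\pi_A\to1$.

*Case of bounded $\Lambda$.* The kernel $(w_jw_l-1)H_{jl}$ has mean $o(1/n)$. Applying (11) to it shows that $\tilde T_k-U^k\to0$ in $L^2$.

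Next, we replace the $Z_j$ one at a time by $\mathcal N(\delta,S^2)$ vectors, in a function of $(U^0,U^1,U^2)$ with three bounded derivatives. Each $U^k$ is affine in $Z_j-\delta$, with linear part

$$\frac2n\,\epsilon_j^k\,(Z_j-\delta)'A\sum_{l\ne j}\epsilon_l^kZ_l.$$

The first two Taylor terms have the same mean before and after a replacement. At every stage,

$$E\Big|\sum_{l\ne j}\epsilon_l^kSA(Z_l-\delta)\Big|^4\le3n^2+3\kappa_4n,\qquad|nSA\delta|^2\le n\Lambda.$$

Since $\kappa_3\le\kappa_4^{1/2}$, the linear part has third absolute moment $\mathcal O(\kappa_4^{1/2}n^{-3/2})$. The total error is $\mathcal O(\sqrt{\kappa_4/n})\to0$. Limit laws may thus be computed for Gaussian data.

For such data, let $G_k=n^{-1/2}\sum_j\epsilon_j^k(Z_j-\delta)$ and $\bar\epsilon^k=n^{-1}\sum_j\epsilon_j^k$. Then

$$U^k=(G_k+\bar\epsilon^k\sqrt n\,\delta)'A(G_k+\bar\epsilon^k\sqrt n\,\delta)-\frac1n\sum_jZ_j'AZ_j.$$

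The last average equals $\operatorname{tr}(AS^2)+o_P(1)$. For $k=1,2$, the terms containing $\bar\epsilon^k$ are $o_P(1)$.

Given the signs, write $G_2=rG_1+\sqrt{1-r^2}\,\tilde G$, where $r=n^{-1}\sum_j\epsilon_j^1\epsilon_j^2$ and $\tilde G$ is an independent copy of $G_1$. Then $E(G_2'AG_2-\tilde G'A\tilde G)^2=4Er^2=4/n$. Up to $o_P(1)$, $U^0$ therefore has the law of $Q_\delta$, and $(U^1,U^2)$ is a pair of independent copies of $Q_0$.

Along a further subsequence, $Q_0$ and $Q_\delta$ converge in law, with limiting distribution functions $F_0$ and $F_1$. A quadratic polynomial $Q$ of Gaussian variables satisfies $\Pr(|Q-x|\le t)\le C(t/\sqrt{\operatorname{Var}Q})^{1/2}$ with $C$ absolute (Carbery & Wright, 2001). Hence $F_0$ and $F_1$ are continuous.

We may also assume that the largest eigenvalue of $SAS$ has a limit $\nu$. If $\nu=0$, then $F_0$ is Gaussian, by Lyapunov's theorem. If $\nu>0$, then $F_0$ has $\nu(\chi_1^2-1)$ as a convolution factor. In both cases its support is an interval, so $F_0(x)=1-\alpha$ has a unique solution $x_\alpha$.

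We conclude by the argument of Hoeffding (1952). Let $\hat F$ be the conditional distribution function of $\tilde T_1$ given the $Y_j$. We have shown that $E\hat F(x)\to F_0(x)$ and

$$E\hat F(x)^2=\Pr(\tilde T_1\le x,\ \tilde T_2\le x)\to F_0(x)^2.$$

So $\hat F\to F_0$ in probability, and the convergence is uniform because $F_0$ is continuous. Also $\Pr(\sigma_n=0)\le\Pr(\tilde T_1=0)\to0$. Since $B\to\infty$,

$$\hat p_n=1-\hat F(\tilde T_0)+o_P(1)=1-F_0(U_n)+o_P(1)=p_n^*+o_P(1).$$

Both $\Pr(\hat p_n\le\alpha)$ and $\pi_A$ therefore tend to $1-F_1(x_\alpha)$. ◊

**Proof of Theorem 3.** By invariance, take $S=I$. The vectors $(Z_{2i}-Z_{2i-1})/\sqrt2$ have covariance $I$ and directional kurtosis at most $2\kappa_4$. Oliveira (2016, Theorem 1.1) then gives, for $t>0$ and with probability at least $1-2e^{-t}$,

$$\hat\Sigma\succeq\Big(1-C\sqrt{\kappa_4(q+t)/m}\Big)I,$$

where $C$ is absolute. The operator norm of $A=\hat\Sigma^{-1}$ is thus at most $2$ with probability tending to one.

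Let $\|\cdot\|_F$ be the Frobenius norm. By Lemma 3 i),

$$E\|\hat\Sigma-I\|_F^2\le2\kappa_4q^2/m,\qquad E|(\hat\Sigma-I)\delta|^2\le2\kappa_4q|\delta|^2/m.$$

As $A-I=A(I-\hat\Sigma)$, there is a sequence $\eta_n\to0$ such that, with probability tending to one,

$$\|A-I\|_F\le\eta_n\sqrt q,\qquad|(A-I)\delta|\le\eta_n|\delta|.$$

It suffices to treat deterministic sequences $A$ with these properties. Theorem 2 applies to them with $n'=n-2m$ observations. We must compare $\pi_A$, computed with $n'$, and $\pi_I$, computed with $n$.

We have $\operatorname{tr}(A^2)/q\to1$. If $n|\delta|^2/\sqrt q\to\infty$, both powers tend to $1$. If this ratio is bounded, the difference between the two versions of $Q_\delta$ has mean $n'\delta'A\delta-n|\delta|^2=o(\sqrt q)$ and variance

$$2\|A-I\|_F^2+4\big|\sqrt{n'}A\delta-\sqrt n\,\delta\big|^2=o(q).$$

The same holds for $Q_0$. The limits $F_0,F_1$ of the previous proof are then the same for $A$ and for $I$, and so are the limiting powers. ◊

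### A.5 Proof of Proposition 1

Let $\pi_n(h)$ be the power of the test under $\mathcal N(h/\sqrt n,1)$. By (5), its third derivative is bounded by an absolute constant, as is that of $\pi$. Comparing second differences with step $u$ gives $|\pi_n''(0)-\pi''(0)|\le4\eta/u^2+Cu$. Since $\pi''(0)>0$, we can choose $u$ and then $\eta$ so that $\pi_n''(0)\ge c_0:=\pi''(0)/2$.

For $M\ge1$ and $t\in[0,1]$, consider the centered law

$$P_t=\Big(1-\frac tn\Big)\mathcal N\Big(\frac{h(t)}{\sqrt n},1\Big)+\frac tn\,\mathrm{Dirac}(M\sqrt n),\qquad h(t)=-\frac{Mt}{1-t/n}.$$

The rejection probability under $P_t$ is

$$r(t)=\sum_k\beta_k(t)\,\pi_{n,k}(h(t)).$$

Here the $\beta_k(t)$ are the binomial $(n,t/n)$ probabilities, and $\pi_{n,k}$ is the power given that $k$ observations come from the atom. In particular $\pi_{n,0}=\pi_n$.

We have $\sum_k|\beta_k^{(i)}|\le2^i$, and (5) gives $|\pi_{n,k}^{(i)}|\le\sqrt{i!}$. It follows that

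$$r''(0)\ge c_0M^2-6M-4,$$

and that $|r'''|$ is bounded on $[0,1]$ by a constant depending only on $M$. Fix $M$ so that this lower bound is at least $2$. Then $r''\ge1$ on an interval $[0,t_0]$ that does not depend on $n$.

Let $t_n=c_1n^{1-s/2}$. For $t\le t_n$, the variance of $P_t$ is at least $1-o(1)$, and its absolute moment of order $s$ is at most $E|\mathcal N(0,1)|^s+c_1M^s+o(1)$. For small $c_1$ and large $n$, these laws therefore satisfy $\kappa_s\le K$, and $t_n\le t_0$. Finally,

$$r(0)-2r(t_n/2)+r(t_n)\ge t_n^2/4,$$

so one of these three values differs from $\alpha$ by at least $t_n^2/16$. ◊
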